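# The limits of separable Majorization-Minimization for Poisson inverse problems with convex Plug-and-Play priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play Majorization-Minimization (PnP-MM) owes its closed-form updates to a separable majorant of the Poisson likelihood, and its framework accepts other majorants. We determine how much this freedom can gain when the regularization is convex with an $L$-Lipschitz gradient. Let $Y$ bound the sum of the measurements, $R$ the initial distance to a solution, and $Y+LR^2$ the initial objective gap. In the worst case over such problems, in unrestricted dimension, the best sequence of $N$ separable majorants leaves a gap of exact order $LR^2/N+Y/N^2$. Thus the smooth regularization cannot be accelerated, while the Poisson term can, with constants independent of the dimension and of the forward operator. The lower bound assumes no regularity of the majorants and lets them depend on the solution. The matching construction uses the solution, so it marks the limit of the framework and is not a practical algorithm.

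## I. Introduction

In photon-limited imaging, an image $x\in\mathbb R^d_+$ is estimated from Poisson measurements $y\ge0$ with mean $Ax$, where $A$ has non-negative entries. The variational approach minimizes
$$h(x)=f(x)+g(x),\qquad f(x)=\sum_i\big[(Ax)_i-y_i\log (Ax)_i\big],\tag{1}$$
with $f=+\infty$ outside $\mathbb R^d_+$. The regularization weight is included in $g$.

The proximal operator of $f$ is usually intractable. Modrzyk, Etxebeste, Bretin and Maxim [1] therefore replace $f$ by a tangent majorant $F_n$ at the current iterate. This gives their Majorized Forward-Backward iteration
$$x^{(n+1)}=\operatorname{Prox}_{\tau F_n}\big(x^{(n)}-\tau\nabla g(x^{(n)})\big).\tag{2}$$
PnP-MM takes the Expectation Maximization (EM) majorant, which is *separable*, that is, a sum of functions of one pixel each. The authors prove an $\mathcal O(1/N)$ bound on the smallest squared step, and report that hundreds of iterations are needed in practice. Since (2) accepts any convex majorant, one may hope that another separable majorant would be much faster.

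We answer this question in the worst case for convex $g$ with $L$-Lipschitz gradient. Our contributions are the following, with $R$ and $Y$ as in the abstract.

- On a denoising problem in dimension $d\gg N$, no sequence of separable majorants reduces the gap below $(1-o(1))LR^2/(8N)$. This is asymptotically a quarter of the guarantee for PnP-MM on the same problem.
- Even for $g=0$, separable majorants cannot guarantee a gap of smaller order than $Y/N^2$.
- On every problem, suitable separable majorants, built from a solution, make (2) attain both orders up to an exponentially decaying term.
- We give the exact cost of requiring a sufficient decrease at each step. Under the decrease that classical majorants satisfy, $Y/N^2$ becomes $Y/N$.

Section II reviews earlier work. Section III states the results, and Section IV describes the constructions. The proofs are in the Appendix.

## II. Related works

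### A. Majorization-Minimization algorithms

A *tangent majorant* of $f$ at $x$ is a function $F\ge f$, possibly taking the value $+\infty$, with $F(x)=f(x)$. As in [2], it may change with the iteration and may freeze some pixels.

Write $s=A^\top\mathbf 1$. From now on, sums and maxima over $i$ run over the bins with $y_i>0$. Take weights $\alpha_{ij}>0$ on the support of $A$, with $\sum_j\alpha_{ij}=1$. Jensen's inequality gives the separable majorant $F(u)=f(x)+\sum_jJ_j(u_j)$, where
$$J_j(v)=s_j(v-x_j)-\sum_{i:A_{ij}>0}y_i\alpha_{ij}\log\Big(1+\frac{A_{ij}(v-x_j)}{\alpha_{ij}(Ax)_i}\Big).\tag{3}$$
We set $J_j(v)=+\infty$ if $v<0$ or if a logarithm is undefined. This is De Pierro's convexity argument [3]. The weights $\alpha_{ij}=A_{ij}x_j/(Ax)_i$ give EM [4].

Faster majorants have been sought through smaller hidden-data spaces [5], weights proportional to the expected update [6], numerical design [7] and variable Bregman metrics [8]. For EM, an $\mathcal O(1/N)$ rate in function values follows from information-geometric arguments [9], [10]. It was recently extended to regularized multiplicative updates [11].

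### B. Plug-and-Play framework

Gradient-step denoisers [12] correspond to regularizations proportional to $\|x-\mathcal N(x)\|^2$, for a network $\mathcal N$. Our lower bounds use a linear $\mathcal N$, or no regularization at all. They therefore also constrain the non-convex setting of [1].

By PnP-MM we mean (2) with the EM majorant at $x^{(n)}$, which is the iteration analyzed in [1]. The explicit update displayed there evaluates the EM term at the denoised point instead.

### C. Acceleration and lower bounds

Lower bounds of order $1/N$ are known under relative smoothness [13], [14], and for stationary oblivious methods [15]. Step-size schedules accelerate gradient descent [16], within limits [17]. These lower bounds restrict what the method knows about the problem. Ours grant it complete knowledge and restrict only the form of the majorant.

Our upper bound borrows the mechanism of two-block over-relaxation [18], [19], the weights of [6], and the secant slopes of discrete gradient methods [20]. The new points are that over-relaxation can be realized by separable majorants for every $A\ge0$, and that it can be analyzed without a Lipschitz constant for $\nabla f$.

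## III. Limits of separable Majorization-Minimization

Throughout, $g$ is convex with $L$-Lipschitz gradient, and $h$ has a minimizer $x^*$ with value $h^*$. A *problem with parameters* $L,R,Y>0$ also includes a starting point such that
$$\|x^{(0)}-x^*\|\le R,\qquad \sum_iy_i\le Y,\qquad \Delta:=h(x^{(0)})-h^*<\infty .$$

**Definition 1.** A step from $x$ to $x'$ is *$b$-separable* if there are a partition of the pixels into blocks $B$ of size at most $b$, and a tangent majorant $H(u)=\sum_BH_B(u_B)$ of $h$ at $x$, such that $H_B(x'_B)\le H_B(x_B)$ for every $B$.

The last condition holds whenever $x'$ minimizes $H$. The functions $H_B$ need not be convex or continuous, and the partition may change at every step. By the descent lemma, (2) is 1-separable when $F_n$ is separable and $\tau\le1/L$.

**Definition 2.** For $\gamma\in[0,1]$, a step is *$\gamma$-damped* if
$$h(x)-h(x')\ge\frac\gamma2S(x,x'),\qquad S(x,x')=\sum_iy_i\frac{\big((Ax')_i-(Ax)_i\big)^2}{\max\{(Ax)_i,(Ax')_i\}^2}.$$

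Every $b$-separable step is 0-damped, so $\gamma=0$ imposes nothing. Classical majorants lie at the other end of the scale.

**Lemma 1.** *Let $x'$ minimize a tangent majorant $H$ of $h$ at $x$. The step is 1-damped if $H-h$ is convex, or if $H$ is quadratic on $[x,x']$ with the same slope as $h$ at $x$. The steps of (2) with a Jensen majorant (3) and $\tau\le1/L$ are also 1-damped.*

Our first theorem concerns the regularization.

**Theorem 1.** *Let $L,R,Y>0$, and let $b,N,d$ be positive integers with $d>10bN$. There is a problem in dimension $d$ with these parameters on which any $N$ steps that are $b$-separable leave*
$$h(x^{(N)})-h^*\ge\Big(1-\frac{10bN}{d}\Big)\frac{LR^2}{8N}.$$
*If $d\ge20bN$, the iterates, which are positive, also satisfy $\min_{n\le N}\|\nabla h(x^{(n)})\|^2\ge L\Delta/(96N)$.*

The next two theorems concern the likelihood.

**Theorem 2.** *Let $L,R,Y>0$, $\gamma\in[0,1]$ and $N\ge b^2$. There is a problem with these parameters, with $g=0$ and $d=4b$, on which any $N$ steps that are $b$-separable and $\gamma$-damped leave*
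$$h(x^{(N)})-h^*\ge10^{-5}\,Y\max\{1/N^2,\ \gamma/N\}.$$

**Theorem 3.** *There is a universal constant $C$ with the following property. Take any problem with parameters $L,R,Y$, and any $0<\tau\le1/L$, $\gamma\in[0,1]$ and $N\ge1$. There are convex, lower semicontinuous, separable tangent majorants $F_n$ of $f$, depending on the problem and on $x^*$, such that the steps (2) are $\gamma$-damped and*
$$h(x^{(N)})-h^*\le C\Big(\frac{R^2}{\tau N}+\frac{\gamma Y}{N}+\frac{Y}{N^2}+\Delta e^{-N/C}\Big).\tag{4}$$

To combine these results, take the infimum of $h(x^{(N)})-h^*$ over all sequences of $b$-separable, $\gamma$-damped steps. Let $\mathcal E_N(b,\gamma)$ be the supremum of this quantity over problems of any dimension with parameters $L,R,Y$ and $\Delta\le Y+LR^2$.

**Corollary 1.** *For $N\ge b^2$ and $\gamma\in[0,1]$, up to universal constant factors,*
$$\mathcal E_N(b,\gamma)\asymp\frac{LR^2}{N}+\frac{\gamma Y}{N}+\frac{Y}{N^2}.$$

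Indeed, both hard problems satisfy $\Delta\le Y+LR^2$, and Theorem 3 with $\tau=1/L$ gives the upper bound.

For comparison, we record the rate of PnP-MM itself. It is an adaptation of known arguments [9]–[11].

**Proposition 1.** *Let $x^{(0)}>0$, $y\ne0$ and $\tau\le1/L$. Set $\rho=\max_j(x^*_j/x^{(0)}_j)\cdot\max_i\big((Ax^{(0)})_i/(Ax^*)_i\big)$. Then PnP-MM satisfies*
$$h(x^{(N)})-h^*\le\frac{R^2}{2\tau N}+\frac{Y\log\rho}{N}.$$

Our hard problems have $\rho=1$ and $\rho=3$. On problems with $\rho\le3$, PnP-MM with $\tau=1/L$ thus has the optimal worst-case order among 1-damped separable methods.

## IV. Examples

We write $\psi(t)=t-1-\log t$, and $\bar x$ for the mean of the pixels of $x$.

### A. Denoising

Theorem 1 uses a flat image and the denoiser that returns the mean. Let $c=R/\sqrt d$ and $a=Lc/(4N)$, and let $m\in(0,c]$ be small. Take
$$A=a\,\mathrm{Id},\quad y=am\mathbf 1,\quad g(x)=\tfrac L2\|x-\bar x\mathbf 1\|^2,\quad x^{(0)}=(m+c)\mathbf 1.\tag{5}$$
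The solution $x^*=m\mathbf 1$ is reached by one gradient step with exact line search. A separable step cannot do this, because no block may increase $h$ when it moves alone.

At the size of the deblurring experiments in [1], $d=256^2$ and $N=800$, Theorem 1 gives a gap of at least $0.109\,LR^2/N$ for $b=1$. Proposition 1 with $\tau=1/L$ gives at most $0.5\,LR^2/N$ for PnP-MM.

### B. Tomography

Theorem 2 uses two groups $P_+,P_-$ of $k=2b$ pixels each, with $x^*=3/2$ on $P_+$, $x^*=1/2$ on $P_-$, and $x^{(0)}=\mathbf 1$. One ray crosses each pair in $P_+\times P_-$, and one weak ray crosses each single pixel. With noiseless data,
$$h(x)-h^*=\underbrace{\frac{Y}{2k^2}\sum_{j\in P_+,\,l\in P_-}\psi\Big(\frac{x_j+x_l}2\Big)}_{h_1(x)}+\frac{\omega}{2k}\sum_j\psi\Big(\frac{x_j}{x^*_j}\Big),\tag{6}$$
where $\omega=\frac{Y}{3500}\max\{N^{-2},\gamma/N\}$. Each term has the form $y_i\psi((Ax)_i/y_i)$, and $\sum_iy_i=Y/2+\omega\le Y$. Rescaling $x$ and $A$ inversely gives any value of $R$.

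### C. Accelerated majorants

For Theorem 3, we alternate between steps that only lower pixels and steps that only raise them. Since $A\ge0$, a step $\delta$ of constant sign defines valid Jensen weights $\alpha_{ij}=A_{ij}\delta_j/(A\delta)_i$. The resulting majorant equals $f$ on the whole segment $[x,x+\delta]$.

We then take the maximum of each $J_j$ with an affine function. This loosens the majorant and lets the step overshoot almost to the opposite side of the level set, as in over-relaxation with a factor close to 2.

## V. Discussions

Majorants are usually compared by tightness [8]. Corollary 1 points to damping as the relevant quantity in the worst case: a rate of order $Y/N^2$ for $g=0$ cannot be guaranteed if all steps are $\gamma$-damped with $\gamma\gg1/N$.

Theorem 1 shows that improving the order $LR^2/N$ requires steps outside Definition 1. Momentum and ordered subsets, both suggested in [1], are not excluded. Neither are majorants that couple a fixed fraction of the image.

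Theorem 3 counts iterations and not arithmetic operations. Selecting each majorant uses $x^*$ and requires solving a convex program, and the majorants are non-smooth and freeze some pixels. We do not know whether a rule using a bounded number of projections per step attains the same rate. Our upper bounds do not cover non-convex regularizations.

## VI. Conclusion

For convex smooth regularizations, in unrestricted dimension and with initial gap at most $Y+LR^2$, the best worst-case rate of separable Majorization-Minimization is of order $LR^2/N+Y/N^2$. A different separable majorant can in principle accelerate the likelihood part of PnP-MM quadratically. It can improve the denoiser part only by a constant factor.

## References

[1] T. Modrzyk, A. Etxebeste, E. Bretin, V. Maxim, "A convergent Plug-and-Play Majorization-Minimization algorithm for linear Poisson inverse problems," arXiv:2603.24156, 2026.

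[2] M. Jacobson, J. Fessler, "An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms," *IEEE Trans. Image Process.*, 2007.

[3] A. De Pierro, "A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography," *IEEE Trans. Med. Imag.*, 1995.

[4] L. Shepp, Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imag.*, 1982.

[5] J. Fessler, A. Hero, "Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms," *IEEE Trans. Image Process.*, 1995.

[6] D. Kim, D. Pal, J.-B. Thibault, J. Fessler, "Accelerating ordered subsets image reconstruction for X-ray CT using spatially nonuniform optimization transfer," *IEEE Trans. Med. Imag.*, 2013.

[7] M. McGaffin, J. Fessler, "Algorithmic design of majorizers for large-scale inverse problems," preprint, 2015.

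[8] M. Adly, A. Chazottes, É. Chouzenoux, J.-C. Pesquet, F. Sureau, "Variable Bregman Majorization-Minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging," arXiv:2604.12829, 2026.

[9] I. Csiszár, G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, 1984.

[10] R. Zhao, "The generalized multiplicative gradient method and its convergence rate analysis," preprint, 2022.

[11] T. Modrzyk, E. Bretin, V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026.

[12] S. Hurault, A. Leclaire, N. Papadakis, "Gradient step denoiser for convergent Plug-and-Play," *ICLR*, 2022.

[13] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, 2022.

[14] J. Aguirre, D. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

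[15] Y. Arjevani, O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," *ICML*, 2016.

[16] J. Altschuler, P. Parrilo, "Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[17] C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He, "Lower bounds for anytime acceleration of gradient descent," arXiv:2607.02053, 2026.

[18] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, 1954.

[19] G. Golub, R. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numer. Math.*, 1961.

[20] R. McLachlan, G. Quispel, N. Robidoux, "Geometric integration using discrete gradients," *Phil. Trans. R. Soc. A*, 1999.

## VII. Appendix

We write $D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. For a step from $x$ to $x'$ we put $\delta=x'-x$, and $\delta_B$ is the vector equal to $\delta$ on $B$ and zero elsewhere.

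### A. Proof of Lemma 1

Taylor's formula for $-\log$ shows that $D_h(x,x')$ and $D_h(x',x)$ are both at least $S(x,x')/2$.

Suppose first that $H-h$ is non-decreasing from $x$ to $x'$. Then $x'$ also minimizes $h$ on this segment, so $\langle\nabla h(x'),\delta\rangle\le0$ and $h(x)-h(x')\ge D_h(x,x')$.

This applies when $H-h$ is convex, because $H-h$ is minimal at $x$. It also applies to (2) with a Jensen majorant. The excess of the quadratic majorant over $g$ is convex and minimal at $x$. For the likelihood, set $v_{ij}=A_{ij}\delta_j/\alpha_{ij}$ and $\chi_i(v)=v/((Ax)_i+pv)$, with $p\in[0,1]$. By concavity of $\chi_i$,
$$\frac{d}{dp}(F-f)(x+p\delta)=\sum_iy_i\Big[\chi_i\Big(\sum_j\alpha_{ij}v_{ij}\Big)-\sum_j\alpha_{ij}\chi_i(v_{ij})\Big]\ge0 .$$

In the quadratic case, minimality of $x'$ gives $h(x')\le H(x')\le h(x)+\frac12\langle\nabla h(x),\delta\rangle$. This rearranges to $h(x)-h(x')\ge D_h(x',x)$. ∎

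### B. Proof of Theorem 1

Both lower bounds rest on the following inequality.

**Lemma 2.** *Let $h=h_1+h_2$, where both terms are differentiable and $h_2$ is a sum of functions of one pixel. Every $b$-separable step satisfies $h(x')\le h(x)$, $h(x+\delta_B)\le h(x)$ for each block, and*
$$\sum_BD_{h_1}(x+\delta_B,x)\le h(x)-h(x')+D_{h_1}(x',x).$$

*Proof.* We have $h(x+\delta_B)\le H(x+\delta_B)\le H(x)=h(x)$, and likewise for $x'$. Hence
$$\sum_BD_h(x+\delta_B,x)\le-\langle\nabla h(x),\delta\rangle=h(x)-h(x')+D_h(x',x).$$
The contributions of $h_2$ to the divergences on the two sides are equal. ∎

Consider (5). Put $\beta=bN/d$, $\Omega=adc=LR^2/(4N)$ and $\phi(v)=adm\,\psi(v/m)$. Then $\Delta=\phi(m+c)\le\Omega$, and $\Delta\to\Omega$ as $m\to0$. Choose $m$ so that $\Delta\ge(1-\beta/2)\Omega$ and $adm\le Y$.

The iterates are positive since $h$ is finite there. Jensen's inequality gives
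$$g(x^{(n)})+\phi(\bar x^{(n)})\le h(x^{(n)})-h^*\le\Delta.$$
Let $\Pi x=x-\bar x\mathbf 1$. It follows that
$$\|\Pi x^{(n)}\|^2\le2\Delta/L,\qquad 0<\bar x^{(n)}\le m+c.\tag{7}$$
Thus $p=(\bar x^{(0)}-\bar x^{(N)})/c$ lies in $[0,2]$. Since $\phi'\le ad$,
$$h(x^{(N)})-h^*\ge\Delta-\Omega p.\tag{8}$$

Apply Lemma 2 with $h_1=g$. By Cauchy–Schwarz in each block,
$$\sum_B\|\Pi\delta_B\|^2\ge(1-b/d)\|\delta\|^2=(1-b/d)\big(d\bar\delta^2+\|\Pi\delta\|^2\big).$$
By (7), $\|\Pi\delta\|^2\le8\Delta/L$. Each step therefore satisfies
$$\tfrac L2(d-b)\bar\delta^2\le h(x)-h(x')+4b\Delta/d .$$

Now sum over the $N$ steps. By Cauchy–Schwarz, the left side is at least $\frac L2(d-b)p^2c^2/N\ge2\Omega(1-\beta)p^2$. By (8), the right side is at most $\Omega p+4\beta\Omega$. Hence $p(p-\frac12)\le\beta(2+p^2)$.

Since $2/p+p\le9/2$ on $[\frac12,2]$, we obtain $p\le\frac12+\frac92\beta$. Then (8) gives $h(x^{(N)})-h^*\ge\Omega(\frac12-5\beta)$, which is the first claim.

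If $\beta\le1/20$, the gap is at least $LR^2/(16N)$ for every $n\le N$. By (7), $\|x^{(n)}-x^*\|^2\le R^2+2\Delta/L\le\frac32R^2$. Convexity gives
$$\|\nabla h(x^{(n)})\|^2\ge\frac{(h(x^{(n)})-h^*)^2}{\|x^{(n)}-x^*\|^2}\ge\frac{L^2R^2}{384N^2}\ge\frac{L\Delta}{96N}.\qquad∎$$

### C. Proof of Theorem 2

In (6), $\Delta=\frac\omega2(\psi(2/3)+\psi(2))\le\omega/5$. On the sublevel set $\{h\le h(x^{(0)})\}$, each argument $t=(x_j+x_l)/2$ satisfies $\psi(t)\le2k^2\Delta/Y<10^{-3}$, because $b^2\le N$. Hence $t\in[4/5,6/5]$ and $\psi''(t)\in[1/2,2]$. Define
$$q(v)=\frac{Y}{2k^2}\sum_{j\in P_+,\,l\in P_-}\Big(\frac{v_j+v_l}{2}\Big)^2 .$$
For $u,v$ in the sublevel set,
$$\tfrac14q(u-v)\le D_{h_1}(u,v)\le q(u-v)\le2S(u,v).\tag{9}$$

Each pixel is paired with at least $k-b=k/2$ pixels outside its block, so $\sum_Bq(\delta_B)\ge Y\|\delta\|^2/(16k)$. Lemma 2 and (9) give
$$\frac{Y}{64k}\|\delta\|^2\le h(x)-h(x')+q(\delta).\tag{10}$$

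We bound $q(\delta)$ in two ways. Every iterate has $q(x-x^*)\le4D_{h_1}(x,x^*)=4h_1(x)\le4\Delta$, so $q(\delta)\le16\Delta$. If $\gamma>0$, damping and (9) also give $q(\delta)\le4(h(x)-h(x'))/\gamma$.

The right sides of (10) therefore sum to at most $17\Delta\min\{N,1/\gamma\}$. By Cauchy–Schwarz and the choice of $\omega$,
$$\|x^{(N)}-x^{(0)}\|^2\le\frac{64k}{Y}\cdot\frac{17\omega}{5}\min\{N^2,N/\gamma\}\le\frac k{16}.$$
The mean of $x^{(N)}$ over $P_-$ is thus at least $3/4$. Jensen's inequality in the last sum of (6) gives $h(x^{(N)})-h^*\ge\frac\omega2\psi(3/2)\ge\omega/22$, which implies the claim. ∎

### D. Proof of Theorem 3

The iterations are grouped into phases. Parts 1–4 analyze one phase, with a damping parameter $\gamma\in(0,1]$ and $\theta=(1+\gamma)/2$. Its iterates are written $x_0,x_1,\dots$, and we assume $h(x_0)>h^*$.

**1) The steps.** Let $K$ be the box of images $u\ge\frac34x_0$ whose pixels lie between those of $x_0$ and $x^*$. The function $h$ is differentiable on $K$. Let $z$ minimize $h$ on $K$. Since $\frac34x_0+\frac14x^*\in K$,
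$$E:=h(x_0)-h(z)\ge\tfrac14\big(h(x_0)-h^*\big).\tag{11}$$

Let $I_n=\{j:z_j<x_{0,j}\}$ for even $n$, and let $I_n$ be the complementary set for odd $n$. Given $x=x_n$, define the convex function
$$\Phi_n(u)=\begin{cases}(1-\theta)\langle\nabla f(x),u\rangle+\theta f(u),&n\text{ even},\\ \theta^{-1}f(x+\theta(u-x)),&n\text{ odd}.\end{cases}$$
Let $x'=x_{n+1}$ minimize $\Phi_n(u)+\langle\nabla g(x),u\rangle+\|u-x\|^2/(2\tau)$ over the box where $u_j$ lies between $x_j$ and $z_j$ for $j\in I_n$, and $u_j=x_j$ otherwise.

Even steps have $\delta\le0$ and odd steps have $\delta\ge0$. In all phases, each pixel moves monotonically towards $x^*$. In particular, $\|x_n-z\|\le R$.

Set $G=\nabla\Phi_n(x')$ and $\sigma=G+\nabla g(x)+\delta/\tau$. Optimality on a box gives
$$\sigma_j\delta_j\le0\quad\text{and}\quad\sigma_j(x'_j-z_j)\le0\qquad(j\in I_n).\tag{12}$$

With $t=Ax$ and $t'=Ax'$, we have $G_j=s_j-\sum_iy_iA_{ij}/\Lambda_i$, where
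$$\frac1{\Lambda_i}=\frac{1-\theta}{t_i}+\frac{\theta}{t'_i}\quad(n\text{ even}),\qquad \Lambda_i=(1-\theta)t_i+\theta t'_i\quad(n\text{ odd}).$$
Let $\ell_i=(t'_i-t_i)/\log(t'_i/t_i)$ be the logarithmic mean, with $\ell_i=t_i$ if $t'_i=t_i$. It is at least the harmonic mean and at most the arithmetic mean. Using the first bound for even $n$ and the second for odd $n$, we get
$$(t'_i-t_i)\Big(\frac1{\ell_i}-\frac1{\Lambda_i}\Big)\ge\frac\gamma2\,\frac{(t'_i-t_i)^2}{\max\{t_i,t'_i\}^2}.\tag{13}$$
Thus $f(x')-f(x)\le\langle G,\delta\rangle-\frac\gamma2S(x,x')$. Adding the descent lemma for $g$ and using $\langle\sigma,\delta\rangle\le0$ gives
$$h(x)-h(x')\ge\frac\gamma2S(x,x')+\frac{\|\delta\|^2}{2\tau}.\tag{14}$$

**2) The majorants.** If $\delta_j=0$, let $F^j$ be $0$ at $x_j$ and $+\infty$ elsewhere. Otherwise define $J_j$ by (3) with $\alpha_{ij}=A_{ij}\delta_j/(A\delta)_i$, and set
$$F^j(v)=\max\big\{J_j(v),\ J_j(x'_j)+(G_j-\sigma_j)(v-x'_j)\big\}.$$
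Because $\delta$ has constant sign, these weights are positive and sum to one in every row that meets a moving pixel. Jensen's inequality shows that $F_n(u)=f(x)+\sum_jF^j(u_j)$ majorizes $f$. This function is convex, separable and lower semicontinuous.

By (13), $J_j(x'_j)=\delta_j\big(s_j-\sum_iy_iA_{ij}/\ell_i\big)\le\delta_jG_j$. The affine piece at $v=x_j$ is therefore at most $\sigma_j\delta_j\le0$. Hence $F^j(x_j)=0$, and $F_n$ is tangent at $x$.

Finally, $G_j-\sigma_j=-\partial_jg(x)-\delta_j/\tau$ is a subgradient of $F^j$ at $x'_j$. So $x'$ is exactly the update (2).

**3) The likelihood terms.** We now index $\delta$, $G$ and $\sigma$ by $n$. Let $\xi_n=x_n-z$, and let $e_n$ be the restriction of $\xi_{n+1}$ to $I_n$, extended by zero. Let $e_{-2},e_{-1}$ be the restrictions of $\xi_0$ to $I_0,I_1$. Then
$$\xi_n=e_{n-1}+e_{n-2},\qquad\delta_n=e_n-e_{n-2},\qquad\langle\sigma_n,e_n\rangle\le0,\tag{15}$$
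where the inequality comes from (12). Define
$$\langle v,w\rangle_z=\sum_iy_i\frac{(Av)_i(Aw)_i}{(Az)_i^2},\qquad a_{n,i}=\frac{(Ax_n)_i}{(Az)_i}\in\big(0,\tfrac43\big].$$
In the decomposition
$$E_n:=h(x_n)-h(z)=\langle\nabla h(z),\xi_n\rangle+D_f(x_n,z)+D_g(x_n,z),\tag{16}$$
all three terms are non-negative, since $x_n\in K$.

We have $D_f(x_n,z)=\sum_iy_i\psi(a_{n,i})$, and $\psi(a)\ge(a-1)^2/4$ on $(0,\frac43]$. Also $\|\delta_n\|_z^2\le2S(x_n,x_{n+1})$. Together with (14), this gives
$$\|\xi_n\|_z^2\le4E,\qquad\sum_n\|\delta_n\|_z^2\le\frac{4E}\gamma,\qquad\sum_n\|\delta_n\|^2\le2\tau E.\tag{17}$$

Put $\eta_i=(Ae_n)_i/(Az)_i$. We compare
$$T_n:=\langle G_n-\nabla f(z),e_n\rangle=\sum_iy_i\eta_i\Big(1-\frac{(Az)_i}{\Lambda_i}\Big)$$
with its quadratic counterpart $Q_n=\langle e_n,(1-\theta)\xi_n+\theta\xi_{n+1}\rangle_z$. We use the identity $1-1/a=(a-1)-\nu(a)$, where $\nu(a)=(a-1)^2/a$.

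*Even $n$.* Since $z\ge\frac34x_0$, we have $0\le e_n\le x_{n+1}/4\le x_n/4$. Hence $0\le\eta_i\le a_{n+1,i}/4\le a_{n,i}/4$, and
$$T_n\ge Q_n-\tfrac14\big(\|\xi_n\|_z^2+\|\xi_{n+1}\|_z^2\big).\tag{18}$$

*Odd $n$.* Here $e_n\le0\le e_{n-1}$, so $-\eta_i\ge(1-a_{n+1,i})_+$. Moreover $\Lambda_i/(Az)_i\le a_{n+1,i}$, and $\nu$ decreases on $(0,1]$. Therefore
$$T_n-Q_n\ge\sum_iy_i\frac{(1-a_{n+1,i})_+^3}{a_{n+1,i}}\ge0 .$$
The inequality $\psi(a)\le\frac12(a-1)^2+(1-a)_+^3/a$ follows from $\psi''\le1$ for $a\ge1$, and from the power series of $\psi$ for $a<1$. Keeping half of the last sum, we get
$$T_n\ge Q_n+\tfrac12D_f(x_{n+1},z)-\tfrac14\|\xi_{n+1}\|_z^2.\tag{19}$$

*Summation.* Let $W_n=\theta\|e_{n-1}\|_z^2-(1-\theta)\|e_{n-2}\|_z^2$. Expanding with (15) gives the identity
$$2Q_n=\|\xi_{n+1}\|_z^2-(1-\theta)\|\delta_n\|_z^2+W_{n+1}-W_n.\tag{20}$$
We can also write
$$W_n=\tfrac12\langle\xi_n,e_{n-1}-e_{n-2}\rangle_z+\tfrac\gamma2\big(\|e_{n-1}\|_z^2+\|e_{n-2}\|_z^2\big).$$
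A vector $v$ with $|v|\le z$ entrywise has $\|v\|_z^2\le Y$. This applies to $e_{n-1}$, to $e_{n-2}$ and to their difference, since their supports are disjoint. By (17), $-\sqrt{YE}\le W_n\le\sqrt{YE}+\gamma Y$.

Sum (18)–(20) over $0\le n<2M$. For $n\ge1$, the term $\|\xi_n\|_z^2$ has a non-negative total coefficient. The term $\frac14\|\xi_0\|_z^2$ costs at most $E$, and the terms $\|\delta_n\|_z^2$ cost at most $E/\gamma$. The boundary terms cost at most $\sqrt{YE}+\gamma Y/2\le E/(2\gamma)+\gamma Y$. Thus
$$\sum_{n<2M}T_n\ge\frac12\sum_{k=1}^MD_f(x_{2k},z)-\frac{5E}{2\gamma}-\gamma Y.\tag{21}$$

**4) The remaining terms.** Write $\langle\sigma_n,e_n\rangle=T_n+T'_n$, where
$$T'_n=\langle\nabla f(z)+\nabla g(x_n)+\delta_n/\tau,\ e_n\rangle.$$
For $n=2k-2$ and $n=2k-1$, replace $\nabla g(x_n)$ by $\nabla g(x_{2k})$. Since $\|e_n\|\le R$ and $L\le1/\tau$,
$$T'_{2k-2}+T'_{2k-1}\ge\langle\nabla f(z)+\nabla g(x_{2k}),\xi_{2k}\rangle-\frac{3R}{\tau}\big(\|\delta_{2k-2}\|+\|\delta_{2k-1}\|\big).$$
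By convexity of $g$ and (16), the inner product is at least $E_{2k}-D_f(x_{2k},z)$, which is non-negative. By (17), $\sum_{n<2M}\|\delta_n\|\le2\sqrt{M\tau E}$. Adding (21) and using (15) gives
$$\frac12\sum_{k=1}^ME_{2k}\le\frac{5E}{2\gamma}+\gamma Y+6R\sqrt{ME/\tau}.$$
The sequence $E_n$ is non-increasing, so
$$E_{2M}\le\frac{5E/\gamma+2\gamma Y}{M}+12R\sqrt{\frac{E}{\tau M}}.\tag{22}$$

**5) Chaining the phases.** Now let $\gamma\in[0,1]$ be the parameter of the theorem. Run each phase with $\gamma'=\max\{\gamma,\min(1,\sqrt{E/Y})\}$. Its steps are $\gamma$-damped by (14), and
$$1/\gamma'\le1+\sqrt{Y/E},\qquad\gamma'Y/E\le\gamma Y/E+\sqrt{Y/E}.$$
By (22), $E_{2M}\le E/2$ for some
$$M=\mathcal O\Big(1+\sqrt{Y/E}+(\gamma Y+R^2/\tau)/E\Big).$$
By (11), such a phase multiplies the gap by at most $7/8$. Summing geometric series, any gap $\varepsilon\in(0,\Delta)$ is reached within
$$C_0\Big(1+\log\frac\Delta\varepsilon+\sqrt{\frac Y\varepsilon}+\frac{\gamma Y+R^2/\tau}{\varepsilon}\Big)$$
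steps, where $C_0$ is universal.

Take $C=\max\{e,9C_0^2\}$, and let $\varepsilon$ be the right side of (4). If $\varepsilon<\Delta$, this count is at most $3C_0N/\sqrt C\le N$. Otherwise no step is needed. In any remaining steps, freeze all pixels. ∎

### E. Proof of Proposition 1

Let $r(x)=A^\top(y/Ax)$ and $w=s+\nabla g(x)+\delta/\tau$. The optimality conditions of a PnP-MM step are $w\ge0$ and $x'_jw_j=x_jr_j(x)$. Pixels seen by a bin with $y_i>0$ therefore stay positive.

Put $c_j=x^*_jr_j(x^*)$ and
$$V(x)=\sum_jc_j\log\frac{c_j}{x_jr_j(x)},$$
omitting terms with $c_j=0$. Since $\sum_jc_j=\sum_jx_jr_j(x)=\sum_iy_i$, we have $V\ge0$.

The ratio $r_j(u)/r_j(x^*)$ is an average of the numbers $(Ax^*)_i/(Au)_i$, with weights $A_{ij}y_i/((Ax^*)_ir_j(x^*))$. Jensen's inequality gives
$$\sum_jc_j\log\frac{r_j(u)}{r_j(x^*)}\ge\sum_iy_i\log\frac{(Ax^*)_i}{(Au)_i}.\tag{23}$$
Taking $u=x^{(0)}$ shows that $V(x^{(0)})\le Y\log\rho$.

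Next, $\log v\ge1-1/v$ and $w\ge0$ give $\sum_jc_j\log(r_j(x^*)/w_j)\ge\langle w,x'-x^*\rangle$. Add (23) with $u=x'$, then use convexity of $g$ and the descent lemma:
$$\begin{aligned}V(x)-V(x')&\ge f(x')-f(x^*)+\langle\nabla g(x)+\delta/\tau,\ x'-x^*\rangle\\&\ge h(x')-h^*+\frac{\|x'-x^*\|^2-\|x-x^*\|^2}{2\tau}.\end{aligned}$$
Summing over the $N$ steps and using the monotonicity of $h(x^{(n)})$ proves the claim. ∎
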